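\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}

\title{On the Shannon capacity of totally asynchronous multicast:
a proof by list decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the capacity theorem of
Shrader and Ephremides for two sources that multicast to two
destinations over a discrete memoryless channel without feedback.
The model is the totally asynchronous one: at each destination the
codeword offsets of the two sources are independent, uniform and
unknown, and the error probability is averaged over messages and
offsets. Our decoder never estimates the offsets. It forms a short
list under every guess of them, and a random subcode singles out the
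message. The analysis needs no preamble, no rate splitting and no
estimate for shifted codewords, and it rests on the inequalities of
Hoeffding, Markov and Fano. The capacity region of random access
multicast in the limit of long packets follows in a few lines.
\end{abstract}

\section{Introduction}

Does a receiver need to find out where a codeword begins in order to
decode it? A codeword of length $N$ has only $N$ possible offsets,
so one expects that trying all of them costs nothing in rate. Two
things make this expectation awkward to prove. Under a wrong guess,
a transmitted codeword is tested against an output that was produced
by its own shift, so the independence on which random coding relies
is lost. Also, when there are two sources, each codeword overlaps
two codewords of the other source. This links the messages into an
unending chain in which a codeword may occur more than once.

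The synchronous channel with two senders and two receivers was
treated by Ahlswede \cite{Ahlswede}. For one receiver, Cover,
McEliece and Posner \cite{CMP} showed that offsets of size $o(N)$ do
not change the capacity region. Poltyrev \cite{Poltyrev} and Hui and
Humblet \cite{HH} found that offsets spread over a whole codeword
remove the convex hull from that region. The receiver knows the
offsets in \cite{Poltyrev} and learns them from preambles in
\cite{HH}.

Both of the latter proofs have gaps, as Farkas and K\'oi \cite{FK}
point out. A complete proof is given by El Gamal and Kim
\cite[Sec.~24.3]{EK}, who divide each codeword into blocks, locate a
preamble by a typicality argument for shifted sequences, and then
decode the blocks jointly. The proof in \cite{FK} has no preamble.
It combines an estimate for shifted codewords with the rate
splitting and successive decoding of \cite{GRUW}. Csisz\'ar, Farkas
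and K\'oi \cite{CFK} obtain universal error exponents, and with them
a result for compound channels, from a packing lemma that accounts
for repeated codewords.

Shrader and Ephremides \cite[Theorem~1]{SE} gave the capacity region
for two sources and two destinations, with uniform offsets and
average error probability, and specialized it to random access. For
both directions of the theorem they rely on the single-receiver
results of \cite{Poltyrev,HH}.

In this work we prove that theorem from first principles. The
decoder makes a list of subexponential size under each guess of the
offsets and takes the union. The list size is bounded by definition,
so \emph{a wrong guess never has to be analyzed}. Each list is
computed from exactly $N$ outputs, during which no codeword position
is used twice, so the symbols involved are independent even if a
message is repeated. The two destinations and the whole rate region
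are handled by one calculation. Several ingredients are borrowed:
the division into blocks \cite{EK}, the grouping of competitors by
the blocks in which they are wrong \cite{EK,CFK}, the search over
shifts \cite{CMP}, and the pruning of a list by a random hash or
subcode (see, for example, \cite{Guruswami,Langberg}). Our
contribution is to combine them so that the synchronization step
disappears. The converse is the classical argument of
\cite{Poltyrev,HH,FK}, written compactly.

\section{System model}

Sources are indexed by $n=1,2$ and destinations by $m=1,2$. The
channel $W(y_1,y_2|x_1,x_2)$ is memoryless, has finite or countable
alphabets $\mathcal X_n$ and $\mathcal Y_m$, and is used without
feedback. Its marginal at destination $m$ is $W_m$. Logarithms are
to base 2.

A code of length $N$ and rates $R_1,R_2\geq0$ has encoders
\[
f_n:\{1,\ldots,M_n\}\to\mathcal X_n^N,\qquad
M_n=\lceil 2^{NR_n}\rceil .
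\]
The messages $J_n^t$ are uniform and independent over $n$ and $t$.
On the clock of destination $m$, the codeword $f_n(J_n^t)$ occupies
the $N$ slots that begin with slot $tN+D_{nm}$. For each $m$, the
offsets $D_{1m}$ and $D_{2m}$ are independent and uniform on
$\{0,\ldots,N-1\}$. The offsets are independent of the messages and
the channel noise, and no node knows them.

This is the totally asynchronous model of \cite{SE}, with three
conventions made explicit as in \cite{FK}. The first is the
independence of the two offsets. The second is that $t$ ranges over
all integers, so that the channel has two inputs in every slot. The
third is that any whole periods in a clock difference are absorbed
into the numbering of the messages, since they do not affect the law
of the outputs.

Destination $m$ forms an estimate $\hat J_{nm}^t$ of $J_n^t$. A rate
pair is \emph{achievable} if there are codes for which
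\[
P_e^t=\Pr\{\hat J_{nm}^t\neq J_n^t\text{ for some }n,m\}
\]
tends to 0 for every $t$ as $N\to\infty$. This is equivalent to the
vanishing of each of the four individual error probabilities. The
capacity region is the closure of the set of achievable pairs.

In \cite{SE} a decoder reads a window of several periods, whose
number is left free. We prove achievability with a decoder that
estimates $J_n^t$ from the $2N$ outputs in slots
$tN,\ldots,(t+2)N-1$. We prove the converse for a decoder that sees
its entire output sequence and is told the offsets. The result
therefore holds for every decoder between these two.

\section{Shannon capacity region}

\subsection{Discrete memoryless channel}

For $A\subseteq\{1,2\}$ write $X_A=(X_n)_{n\in A}$ and
$R_A=\sum_{n\in A}R_n$. Given input distributions $P_1$ and $P_2$,
let $\mathcal R(P_1,P_2)$ be the set of nonnegative pairs that
satisfy
\begin{equation}
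R_A\leq I(X_A;Y_m|X_{A^c})
\quad\text{for all }A\subseteq\{1,2\}\text{ and }m=1,2,
\label{eq:region}
\end{equation}
under the joint law $P_1(x_1)P_2(x_2)W(y_1,y_2|x_1,x_2)$. At each
destination these are the usual three bounds on $R_1$, $R_2$ and
$R_1+R_2$.

\begin{theorem}[Theorem 1 of \cite{SE}]\label{thm:main}
In the totally asynchronous model with average error probability,
the capacity region is the closure of
$\bigcup_{P_1,P_2}\mathcal R(P_1,P_2)$.
\end{theorem}

The full proof is in the Appendix. The statement in \cite{SE} has
strict inequalities in (\ref{eq:region}). This gives the same
closure, except for degenerate channels where the strict
inequalities have no nonnegative solution. Indeed, if they have one,
then all six bounds are positive whenever $P_1$ and $P_2$ have full
support, which a small perturbation ensures.

Note that one pair $(P_1,P_2)$ must serve both destinations.
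Intersecting the capacity regions of $W_1$ and $W_2$, as in the
converse outlined in \cite{SE}, would let this pair depend on $m$.
Our converse reads it off the codebooks, so it does not.

\subsection{Random access system}

In the random access channel of \cite{SE}, an input is either the
idle symbol 0 or one of $2^u$ packets. The output at destination $m$
is a pair $Y_m=(Y_{1m},Y_{2m})$. Here $Y_{nm}=X_n$ if source $n$ is
idle or its packet is received, and $Y_{nm}=\Delta$ if the packet is
lost. Losses do not depend on the contents of the packets. A packet
from $n$ reaches $m$ with probability $q_{n|n}^{(m)}$ if it is sent
alone and $q_{n|1,2}^{(m)}$ if both sources transmit. When source
$n$ transmits with probability $p_n$, its packets thus arrive at $m$
at the rate $r_n^{(m)}$, where
\begin{align*}
r_1^{(m)}&=p_1(1-p_2)q_{1|1}^{(m)}+p_1p_2q_{1|1,2}^{(m)},\\
r_2^{(m)}&=(1-p_1)p_2q_{2|2}^{(m)}+p_1p_2q_{2|1,2}^{(m)}.
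\end{align*}
Let $\mathcal C_u$ be the capacity region in packets per slot, that
is, with rates divided by $u$.

\begin{cor}[Corollary 2 of \cite{SE}]
Let $\mathcal Q$ be the set of nonnegative $(R_1,R_2)$ such that
$R_n\leq\min_m r_n^{(m)}$, $n=1,2$, for some $(p_1,p_2)\in[0,1]^2$.
Then
\[
\mathcal Q\subseteq\mathcal C_u\subseteq\mathcal Q+[0,4/u]^2 ,
\]
so the capacity region tends to $\mathcal Q$ as $u\to\infty$.
\end{cor}

\begin{IEEEproof}
Take any $P_1,P_2$ and put $p_n=1-P_n(0)$. Let $\Sigma$ record, for
each source, whether it was idle, received or lost at destination
$m$. Then $\Sigma$ is a function of $Y_m$, and $Y_m$ is a function
of $(\Sigma,X_1,X_2)$, so
\[
I(X_A;Y_m|X_{A^c})=I(X_A;\Sigma|X_{A^c})+H(Y_m|\Sigma,X_{A^c}).
\]
The first term lies between 0 and $\log9<4$. The second is the
conditional entropy of the packets received from the sources in $A$.
It is at most $u\sum_{n\in A}r_n^{(m)}$, with equality when packets
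are uniformly distributed. Since $\mathcal Q$ is compact, both
inclusions follow from Theorem~\ref{thm:main}.
\end{IEEEproof}

\section{Discussion}

The offsets amount to only $2\log N$ bits, and a list decoder can
absorb that uncertainty without resolving it. What is left of the
synchronization problem is that the list might contain the preceding
or the following message. We rule this out by observing that a
sizable part of each of those codewords is sent outside the decoding
window and cannot be guessed.

That step is the only place where achievability uses the law of the
offsets. It discards the offsets within $N^{9/10}$ of a period
boundary, which have vanishing probability under the average error
criterion of \cite{SE}. We make no claim about the maximum error
over all offsets, which is controlled for one destination in
\cite{EK,FK}. The queueing analysis of \cite{SE} uses the capacity
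region only for comparison, and we have not revisited it.

\appendix[Proof of Theorem \ref{thm:main}]

We first show that a short list suffices when the offsets are known,
then deduce achievability, and finally prove the converse. The
alphabets are taken to be finite until the last paragraph of the
achievability proof.

\subsection{A short list for known offsets}

Fix $(R_1,R_2)\in\mathcal R(P_1,P_2)$ and put
\[
k=\lceil N^{1/2}\rceil,\qquad b=\lceil N/k\rceil,\qquad
\lambda=N^{4/5},\qquad K_n=\lceil2^{kR_n}\rceil .
\]
Implied constants depend only on the channel, the input
distributions and the rates. Give source $n$ a random array with
$K_n$ rows and with columns $0,\ldots,N-1$. Its entries have law
$P_n$, and all entries of the two arrays are independent. Divide the
columns into $b$ \emph{blocks} of at most $k$ consecutive columns. A
\emph{path} is a choice of one row for each block. Reading the array
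along a path spells a word in $\mathcal X_n^N$, and all our
codewords will be of this form.

Fix a destination $m$, and let $Y_i$ now denote its output in slot
$i$. Consider offsets $(d_1,d_2)$ and an interval $\mathcal I$ of
$N$ consecutive slots. In slot $i$ source $n$ reads column
$(i-d_n)\bmod N$, so \emph{it reads each column exactly once during
$\mathcal I$}. Its block boundaries cut $\mathcal I$ into at most
$b+1$ \emph{pieces} of length at most $k$. An \emph{assignment} $v$
chooses a row for each piece of each source. It determines an input
pair $x_i(v)$ for each $i\in\mathcal I$, and it has likelihood
$\ell(v)=\prod_{i\in\mathcal I}W_m(Y_i|x_i(v))$. Call $v$
\emph{plausible} if
\[
\ell(v)>2^{-2\lambda}\sum_{v'}\ell(v').
\]
Whatever the outputs are, at most $2^{2\lambda}$ assignments are
plausible.

\begin{lemma}\label{lem:list}
Suppose that the offsets are $(d_1,d_2)$ and that the sources
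transmit according to a fixed assignment $v$ during $\mathcal I$.
Then $v$ is plausible with probability $1-o(1)$ over the arrays and
the channel, uniformly in $d_1,d_2,\mathcal I$ and $v$.
\end{lemma}

\begin{IEEEproof}
Let $X_i=x_i(v)$, and let $\mathcal O=(X_i,Y_i)_{i\in\mathcal I}$.
Since no column is read twice, the pairs $(X_i,Y_i)$ are independent
with law $P_1P_2W_m$. The array entries not used by $v$ are
independent of $\mathcal O$. We must show that
$Z=\sum_{v'}\ell(v')/\ell(v)$ is below $2^{2\lambda}$ with
probability $1-o(1)$.

Let $Q_A(y|x)$ be the average of $W_m(y|x)$ when the coordinates
$x_n$, $n\in A$, are redrawn independently from $P_n$, and put
\[
\imath_A(x,y)=\log\frac{W_m(y|x)}{Q_A(y|x)} .
\]
The variable $\imath_A(X_i,Y_i)$ is bounded. Its mean is the mutual
information in (\ref{eq:region}), and so is at least $R_A$.

Group the assignments $v'$ by the set $F$ of pieces on which they
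differ from $v$. There are at most $4^{b+1}$ such sets. Given $F$,
let $A_i$ be the set of sources whose piece at slot $i$ belongs to
$F$. The lengths of the pieces of one source fall short of $k$ by at
most $(b+1)k-N\leq2k$ in total. Since $K_n\leq2^{kR_n+1}$, the size
of the group is therefore at most
\begin{equation}
2^{\sum_iR_{A_i}+2k(R_1+R_2)+2(b+1)}
=2^{\sum_iR_{A_i}+O(\sqrt N)}.
\label{eq:count}
\end{equation}
On the pieces in $F$, a member $v'$ of the group reads distinct
entries that $v$ does not use. Averaging over these entries gives
\begin{equation}
E\left[\frac{\ell(v')}{\ell(v)}\,\middle|\,\mathcal O\right]
=\prod_{i\in\mathcal I}\frac{Q_{A_i}(Y_i|X_i)}{W_m(Y_i|X_i)}
=2^{-\sum_i\imath_{A_i}(X_i,Y_i)} .
\label{eq:ratio}
\end{equation}
Multiplying (\ref{eq:count}) by (\ref{eq:ratio}) and summing over
$F$, we obtain
\[
E[Z\,|\,\mathcal O]\leq2^{O(\sqrt N)+\max_FS_F},\qquad
S_F=\sum_{i\in\mathcal I}\bigl(R_{A_i}-\imath_{A_i}(X_i,Y_i)\bigr).
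\]

Each $S_F$ is a sum of $N$ independent terms that have nonpositive
means and are bounded in absolute value by a constant $B>0$. For
such a sum, Hoeffding's inequality \cite{Hoeffding} states that
$\Pr\{S_F>\lambda\}\leq e^{-\lambda^2/(2B^2N)}$. When every $S_F$ is
at most $\lambda$, we apply Markov's inequality given $\mathcal O$.
Altogether,
\[
\Pr\{Z\geq2^{2\lambda}\}
\leq4^{b+1}e^{-\lambda^2/(2B^2N)}+2^{O(\sqrt N)-\lambda}.
\]
This tends to 0 because $b=O(\sqrt N)$ and $\lambda^2/N=N^{3/5}$.
\end{IEEEproof}

\subsection{Achievability}

It suffices to achieve $(\theta R_1,\theta R_2)$ for each
$\theta\in(0,1)$. Give each of the
$M_n=\lceil2^{N\theta R_n}\rceil$ messages of source $n$ a uniformly
random path, independently of everything else. Its codeword is the
word spelled by that path.

We describe how destination $m$ decodes $J_n^0$. Other values of $t$
are handled by translation and have the same error probability. We
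may assume that $R_n>0$, since otherwise there is only one message.
For each of the $N^2$ guesses $(d_1,d_2)$, the decoder finds the
plausible assignments on $\mathcal I=\{d_n,\ldots,d_n+N-1\}$. Under
this guess the pieces of source $n$ are its $b$ blocks, so each
assignment includes a path for source $n$. Let $\mathcal L$ be the
set of all paths found in this way. It is determined by the arrays
and $Y_0,\ldots,Y_{2N-1}$, and
\[
|\mathcal L|\leq L:=N^22^{2\lambda}=2^{O(N^{4/5})}.
\]
If exactly one message has its path in $\mathcal L$, the decoder
outputs it. Otherwise it outputs an arbitrary message.

Put $g=N^{9/10}$. With probability $1-o(1)$, we have
$g\leq D_{nm}\leq N-g$ and the messages $J_n^{-1},J_n^0,J_n^1$ are
distinct. Condition on any values of the offsets and of all messages
for which this holds. An error then requires one of three events.

\begin{enumerate}
\item \emph{The path of $J_n^0$ is not in $\mathcal L$.} Condition
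further on all paths, and apply Lemma~\ref{lem:list} to the correct
guess. The probability of this event is $o(1)$.

\item \emph{The path of a message other than $J_n^{-1},J_n^0,J_n^1$
is in $\mathcal L$.} Such a path is not used in slots
$0,\ldots,2N-1$, so it is independent of $\mathcal L$. There are
$K_n^b\geq2^{NR_n}$ possible paths, so the probability is at most
$M_nL\,2^{-NR_n}=o(1)$.

\item \emph{The path of $J_n^{-1}$ or of $J_n^1$ is in
$\mathcal L$.} The first $N-D_{nm}\geq g$ symbols of the earlier
codeword are sent before slot 0. The last $D_{nm}\geq g$ symbols of
the later one are sent after slot $2N-1$. Each of the two paths thus
has at least $g/k-1$ blocks that are sent wholly outside the window.
Since the three messages are distinct, its rows on these blocks are
uniform and independent of $\mathcal L$. They agree with the rows of
some member of $\mathcal L$ with probability at most
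\[
L\,K_n^{-(g/k-1)}\leq L\,2^{-(g-k)R_n}=o(1).
\]
\end{enumerate}

Summing over $n$ and $m$, we find that the mean of $P_e^t$ over the
arrays and paths tends to 0. Some deterministic choice of them does
at least as well, which proves achievability. (If a decoder's window
is aligned with the codewords of source $n$, it need only guess the
other offset. Its list is then a subset of $\mathcal L$ that still
includes the correct guess, so the same bounds hold using just the
$N$ outputs under the codeword.)

For countable alphabets, condition each $P_n$ on its first $s$
letters, and let each destination merge all outputs beyond the first
$s$. As $s\to\infty$, the joint laws converge to the original ones.
Each bound $I(X_A;Y_m|X_{A^c})=I(X_A;Y_m,X_{A^c})$ is lower
semicontinuous in the joint law. Hence $(\theta R_1,\theta R_2)$
satisfies (\ref{eq:region}) for the resulting finite channel once
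$s$ is large, and the finite case applies.

\subsection{Converse}

Let $(R_1,R_2)$ be achievable. For the code of length $N$, let $P_n$
be the law of the symbol in a uniformly chosen position of a
uniformly chosen codeword of source $n$. This law does not depend on
$m$. Because $D_{1m}$ and $D_{2m}$ are independent and uniform, the
input pair $(X_{1,i},X_{2,i})$ in every slot $i$ of either
destination has law exactly $P_1\times P_2$.

Fix $m$, a set $A$ and an integer $T\geq1$. Let $J_A$ consist of the
messages $J_n^t$ with $n\in A$ and $0\leq t<T$. Let $G$ consist of
the offsets and all other messages; conditioning on the messages at
the edges follows \cite{FK}. Write $\mathbf Y$ for the entire output
at destination $m$, and put $Y^{i}=(Y_0,\ldots,Y_{i-1})$ and
$\eta=\max_{0\leq t<T}P_e^t$. With sums over $0\leq i<(T+1)N$,
\begin{align*}
TN(1-\eta)R_A-2T
&\stackrel{(a)}{\leq}I(J_A;\mathbf Y|G)\\
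&\stackrel{(b)}{=}\sum_iI(J_A;Y_i|G,Y^{i})\\
&\stackrel{(c)}{\leq}\sum_iI(J_A,G,Y^{i};Y_i|X_{A^c,i})\\
&\stackrel{(d)}{=}(T+1)N\,I(X_A;Y_m|X_{A^c}),
\end{align*}
where the last mutual information is the one in (\ref{eq:region}).
Here $(a)$ is Fano's inequality for each of the at most $2T$
messages in $J_A$, which are independent of $G$. Step $(b)$ is the
chain rule. The outputs in the other slots can be dropped because
$G$ fixes their inputs. Step $(c)$ holds because $X_{A^c,i}$ is a
function of $G$. For $(d)$, the inputs in slot $i$ are functions of
$(J_A,G)$, they have law $P_1\times P_2$, and $Y_i$ depends on
$(J_A,G,Y^i)$ only through them.

Given $\theta\in(0,1)$, choose $T$ with $T/(T+1)>\theta$. Since
$\eta\to0$, for all large $N$ we have
$\theta R_A\leq I(X_A;Y_m|X_{A^c})$ for every $A$ and both $m$. That
is, $(\theta R_1,\theta R_2)\in\mathcal R(P_1,P_2)$. Letting
$\theta\to1$ completes the proof. \hfill$\blacksquare$

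\end{document}
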